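# Directional Collapse for Many Labelings is Hidden Neural Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-supervised representations transfer well although their classes are not tightly clustered. Luthra, Yang and Galanti explain this through the directional class-distance-normalized variance (directional CDNV), and remark that it can be small for many labelings at once. We determine how many, and what a representation must look like to support them.

A representation can have small directional CDNV, and CDNV at most $V$, for at most $2^{(4+o(1))V}$ well-separated balanced binary labelings. The constant $4$ is optimal. Our main result is an inverse theorem that holds at every positive exponential rate. If there are $2^{\gamma V}$ such labelings, then an affine head collapses a constant fraction of the data onto a simplex equiangular tight frame with $\Omega_\gamma(V)$ vertices. When the rate is nearly maximal, a normalized representation is itself close to an orthoplex, with an error of optimal order. No assumption is made on the dimension, the architecture or the training objective.

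## 1 Introduction

Supervised training tends to map each class to a single point, and these points form a simplex equiangular tight frame (ETF) [1]. Luthra, Yang and Galanti [2] prove that this geometry, called neural collapse, also describes the minimizers of their negatives-only supervised contrastive loss (NSCL). In self-supervised contrastive learning (CL) they observe something weaker. The CDNV stays moderate, while the directional CDNV, which measures variance only along the line joining two class means, becomes small.

After their Thm. 2 they explain why the weaker property suits a label-free objective. Full collapse commits the representation to one labeling, whereas directional collapse can hold for many. This suggests the following question:

> ***How many labelings can be directionally collapsed in one representation, and can that number be large without any neural collapse?***

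**Contributions.** Let $V$ bound the CDNV of the labelings, let $d$ be the embedding dimension, and put $k=\min\{d,4V+1\}$.

- **Counting the labelings.** Thm. 1 bounds the number of separated, directionally collapsed labelings by $2^{(1+o(1))k}$. The exponent is sharp.
- **Finding hidden classes.** Thm. 2 shows that any family of such labelings has a large subfamily whose members approximately coarsen one hidden labeling with $O(k)$ classes. Thm. 3 shows that $2^{\Omega(k)}$ labelings force neural collapse onto $\Omega(k)$ hidden classes after an affine head.
- **Characterizing the near-maximizers.** Thm. 4 shows that a normalized representation with $2^{(1-\eta)(4V+1)}$ labelings is within mean squared distance $O(\eta)$ of the vertices of an orthoplex.

## 2 Related Work

**Directional collapse.** The CDNV was introduced in [3] and its directional version in [2]. The closest results concern several given tasks. Luthra, Salunkhe and Galanti [4] prove that independent, directionally collapsed labelings have nearly orthogonal decision axes, and construct a factor model with up to $d$ of them. Luthra, Bryant, Zhu and Galanti [5] treat dependent tasks for whitened features and show that the joint centroids approach a hyperrectangle. These results neither count dependent labelings nor derive hidden classes from their number. The orthoplex also arises in supervised collapse with more classes than dimensions [6].

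**Boolean vectors in subspaces.** A directionally collapsed labeling is a Boolean function close to a $d$-dimensional subspace. Such a subspace contains at most $2^d$ Boolean vectors [7]. For vectors that are only close to it, Haussler's theorem [8] gives $2^{O(d\log(1/\delta))}$ at separation $\delta$. Thm. 1 recovers the sharp exponent and replaces the dimension by the CDNV.

Kupavskii and Weltge [9] prove that a $0/1$ matrix of rank $d$ with distinct rows and distinct columns has at most $(d+1)2^d$ entries; see [10] for stability. Aaronson and Nguyen [11] describe the linear maps that send an inverse-polynomial fraction of the cube into the cube. These results require exactly Boolean values, and they give strong structure when the count is near its maximum. With $2^{\gamma d}$ rows, the bound of [9] still permits exponentially many columns. Thms. 2 and 3 apply for every $\gamma>0$ and tolerate a constant error.

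**Techniques.** Thm. 1 uses volume sampling [12, 13]. Our regularity lemma follows the idea of paying a little entropy for concentration [14, 15], and uses the Hessian description of maximal correlation from [16]. Thm. 4 uses the I-MMSE formula [17] in the spirit of entropic Brascamp–Lieb inequalities [18]. Its last step is related to the orthogonalization of almost projective measurements [19]. The main new step is a fourth-cumulant identity that confines correlated data points to boundedly many clusters.

## 3 Theoretical Analysis

**Setup.** Let $P$ be a distribution on $\mathcal X$, and let $f:\mathcal X\to\mathbb R^d$ have finite second moment. We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the norm of $L^2(P)$.

A *labeling* is a measurable $y:\mathcal X\to\{\pm1\}$ with $\mathbb Ey=0$. Let $\mu_\pm$ and $\Sigma_\pm$ be the mean and covariance of $f$ on its two classes, and suppose $\Delta=\mu_+-\mu_-\ne0$. With the normalization of [2, Sec. 3.2], the CDNV and the directional CDNV are
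$$
V_f(y)=\frac{\operatorname{tr}(\Sigma_++\Sigma_-)}{2|\Delta|^2},\qquad
\tilde V_f(y)=\frac{\Delta^\top(\Sigma_++\Sigma_-)\Delta}{2|\Delta|^4}.
$$
Define
$$
\mathcal Y_f(\varepsilon,V)=\{y:\tilde V_f(y)\le\varepsilon,\ V_f(y)\le V\},\qquad k=\min\{d,4V+1\}.
$$
A family is *$\delta$-separated* if $P(y\ne y')\ge\delta$ for all distinct members. Separation is needed because changing a labeling on a tiny set barely changes either variance.

### 3.1 Counting Directionally Collapsed Labelings

**Theorem 1.** *Let $0\le\varepsilon<\delta/8$. Every $\delta$-separated family $\mathcal A\subset\mathcal Y_f(\varepsilon,V)$ satisfies*
$$
\log_2|\mathcal A|\le\frac{k+2}{1-8\varepsilon/\delta}.
$$

The leading constant is optimal (Sec. 4). In the few-shot bound of [2, Prop. 1], the CDNV is a nuisance that additional shots remove. Thm. 1 shows that it is also the price of supporting many tasks: $M$ separated labelings require $V\ge(\frac14-o(1))\log_2M$ as $\varepsilon/\delta\to0$ and $M\to\infty$, in any dimension.

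### 3.2 Many Labelings Force Hidden Classes

One way to obtain exponentially many labelings is to collapse $\Theta(k)$ fine classes and take their unions. The next two theorems show that this mechanism is unavoidable. In both, $K$ is an absolute constant.

**Theorem 2.** *Let $0<\gamma\le\frac12$ and $\varepsilon\le\gamma^K$. For every finite $\mathcal A\subset\mathcal Y_f(\varepsilon,V)$ there is a partition of $\mathcal X$ into at most $k\exp(\gamma^{-K})$ classes with the following property. At least $\frac14\,2^{-\gamma k}|\mathcal A|$ members of $\mathcal A$ each agree, outside a set of probability at most $\gamma$, with a function that is constant on every class.*

**Theorem 3.** *Let $0<\gamma\le\frac12$, $\varepsilon\le\gamma^K$, $c=\exp(-\gamma^{-K})$ and $k\ge2/c$. Suppose $\mathcal Y_f(\varepsilon,V)$ contains a $\gamma$-separated family of size at least $2^{\gamma k}$. Then there are $C\ge ck$ disjoint sets $Z_1,\dots,Z_C\subset\mathcal X$, an affine map $W$, and unit vectors $v_1,\dots,v_C$ such that:*

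1. ***Hidden classes:*** *$P(Z_i)\ge c/k$ for every $i$.*
2. ***Within-class collapse:*** *$|W(f(x))-v_i|\le\gamma$ for every $x\in Z_i$.*
3. ***Simplex ETF:*** *$\langle v_i,v_j\rangle=-1/(C-1)$ for all $i\ne j$.*

The hidden classes cover at least a $c^2$ fraction of the data, independently of $d$ and $V$. On them, $W\circ f$ has, up to error $\gamma$, the geometry of an NSCL minimizer [2, Thm. 2].

Thm. 2 also says something in the exact case $\varepsilon=0$. In any $\pm1$ matrix of rank $k$ with distinct rows, one can keep a $\frac14 2^{-\gamma k}$ fraction of the rows and change at most a $2\gamma$ fraction of each, so that only $O_\gamma(k)$ distinct columns remain. To see this, let $P$ be uniform on the columns and their negatives, and let the coordinates of $f$ be an orthonormal basis of the row space.

### 3.3 Characterizing the Representations with the Most Labelings

Near the maximal count, neither a head nor a restriction to part of the data is needed. We take unit-norm embeddings, as in CL with cosine similarity.

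**Theorem 4.** *Suppose $\mathbb Ef=0$ and $|f|=1$. Let $0<\eta<1$, $4V+1\ge1/\eta$ and $\varepsilon\le\eta^2\delta$, where $\delta>0$. Suppose $\mathcal Y_f(\varepsilon,V)$ contains a $\delta$-separated family of size at least $2^{(1-\eta)(4V+1)}$. Then there are orthonormal vectors $e_1,\dots,e_r\in\mathbb R^d$, with $r=(1+O(\eta))(4V+1)$, such that*
$$
\mathbb E\min_{i\le r,\ \sigma=\pm1}|f(x)-\sigma e_i|^2=O(\eta).
$$
*The implied constants are absolute.*

## 4 Examples

**Thm. 1 is sharp.** Let $f$ be uniform on the orthoplex $\{\pm e_1,\dots,\pm e_n\}$. For $w\in\{\pm1\}^n$, the labeling $y=\langle w,f\rangle$ has $\tilde V_f(y)=0$ and $4V_f(y)+1=n$. These $2^n$ labelings are $1/n$-separated. For $\delta<\frac12$, the Gilbert–Varshamov bound gives a $\delta$-separated subfamily of size at least $2^{(1-H_2(\delta))n}$, where $H_2$ is the binary entropy.

**The exponential regime is natural.** Consider an idealization of the geometry measured in [2]. There is an even number $C$ of balanced classes whose means form a simplex ETF, and each pair has directional CDNV $0$ and CDNV $v$. All within-class variation is then orthogonal to the differences of the means. Each union of $C/2$ classes therefore has $\tilde V_f=0$ and $4V_f+1=C-1+2Cv$. For bounded $v$ this gives $2^{\Omega(k)}$ separated labelings. Thm. 3 is a converse to this construction.

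**The subfamily in Thm. 2 is needed.** Let $f$ be uniform on $\{\pm1\}^k$, as in the factor model of [4]. If a partition predicts every coordinate with error at most $\gamma$, it carries at least $(1-H_2(\gamma))k$ bits by Fano's inequality. It then has exponentially many classes.

**Thm. 4 is sharp, and Thm. 3 needs a head.** Replace the orthoplex feature $f$ by $(\sqrt{1-\eta}\,f,\sqrt\eta\,\zeta)$, where $\zeta$ is independent and uniform on the unit sphere of $\mathbb R^D$. The same $2^n$ labelings have $\tilde V_f=0$, and now $n=(1-\eta)(4V+1)$. As $D\to\infty$, the mean squared distance to any $O(n)$ unit vectors is at least $\eta-o(1)$. For $\eta=\frac12$, every ball of radius $\frac12$ has probability $o(1)$.

## 5 Discussion, Limitations, and Future Work

For a single labeling, directional collapse is much weaker than neural collapse. For exponentially many labelings, it implies neural collapse for a finer labeling on part of the data.

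Our results concern geometry and do not show that training with a particular loss produces many collapsed labelings. They treat balanced binary labelings only. The constants in Thms. 2 and 3 are dimension-free but far too large for numerical use. We do not know whether the exponential dependence on a power of $1/\gamma$ is necessary.

## A Proof of Thm. 1

Throughout the appendices we center and rotate $f$ and drop coordinates of variance zero. Thus $f=(\sqrt{\sigma_i}\,\varphi_i)_i$, where $\sigma_i>0$ and the $\varphi_i$ are orthonormal in $L^2(P)$. Define
$$
\tau_i=\frac{(4V+1)\sigma_i}{\sum_j\sigma_j},\qquad
\beta_i=\min\{\tau_i,1\},\qquad
By=\sum_i\beta_i\langle y,\varphi_i\rangle\varphi_i .
$$
Note that $k_*:=\sum_i\beta_i^2\le\sum_i\beta_i\le k$.

**Lemma 1.** *Every $y\in\mathcal Y_f(\varepsilon,V)$ satisfies $\|y-By\|^2\le4\varepsilon$.*

*Proof.* The class means are $\pm\mu$, where $\mu=\mathbb E[yf]$. Hence $\sum_j\sigma_j=|\mu|^2(1+4V_f(y))$, which gives $\sigma_i/|\mu|^2\le\tau_i$. The function
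$$
g=\frac{\langle f,\mu\rangle}{|\mu|^2}=\sum_i\frac{\sigma_i}{|\mu|^2}\langle y,\varphi_i\rangle\varphi_i
$$
satisfies $\mathbb E[g\mid y]=y$ and $\|y-g\|^2=4\tilde V_f(y)$. Since $0\le1-\beta_i\le\big|1-\sigma_i/|\mu|^2\big|$, Parseval's identity gives $\|y-By\|\le\|y-g\|$. ∎

*Proof of Thm. 1.* For any distinct $y_1,\dots,y_M\in\mathcal A$ we prove the stronger bound
$$
\log_2M\le\frac{k_*+2}{1-8\varepsilon/\delta}.\tag{1}
$$

**Effective dimension.** Let $v(x)=M^{-1/2}(y_j(x))_{j\le M}$. The nonzero eigenvalues $\alpha_l$ of $\mathbb E[vv^\top]$ are also those of the operator $M^{-1}\sum_jy_j\otimes y_j$. Let $\psi_l$ be corresponding orthonormal eigenfunctions of this operator. Put $t=2(k_*+2)/(\delta-8\varepsilon)$. Then
$$
\frac{t\alpha_l}{1+t\alpha_l}=\min_\theta\big[\theta^2+t\alpha_l(1-\theta)^2\big]
\le\|B\psi_l\|^2+t\alpha_l\|(I-B)\psi_l\|^2,
$$
by taking $\theta=\langle B\psi_l,\psi_l\rangle$. Summing and using Lemma 1,
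$$
n:=\sum_l\frac{t\alpha_l}{1+t\alpha_l}\le k_*+4t\varepsilon=\frac{t\delta}2-2 .
$$

**Choosing the points.** Let $\mathsf e_m$ be the $m$th elementary symmetric polynomial of the $\alpha_l$. The numbers $t^m\mathsf e_m$ are proportional to the distribution of a sum of independent Bernoulli variables with mean $n$. A mode of such a sum is within $1$ of its mean [20]. So some $m\le n+1$ has $\mathsf e_m>0$ and $\mathsf e_{m+1}/\mathsf e_m\le1/t$.

By Cauchy–Binet, the Gram determinant of $v(x_1),\dots,v(x_m)$ has expectation $m!\,\mathsf e_m$ for independent $x_i\sim P$. Adding a vector multiplies the determinant by its squared distance to the previous span. Therefore some $x_1,\dots,x_m$ satisfy
$$
\mathbb E_x\operatorname{dist}^2\big(v(x),\operatorname{span}\{v(x_i)\}\big)
\le\frac{(m+1)\mathsf e_{m+1}}{\mathsf e_m}\le\frac\delta2 .
$$

**Decoding.** Write the projection of $v(x)$ onto this span as $\sum_i\theta_i(x)v(x_i)$, and set $\hat y_j=\sum_iy_j(x_i)\theta_i$. The average of $\|y_j-\hat y_j\|^2$ over $j$ is at most $\delta/2$. Hence at least $M/2$ indices have $\|y_j-\hat y_j\|<\sqrt\delta$. Distinct labelings are at distance at least $2\sqrt\delta$, so these indices have distinct sign patterns on $x_1,\dots,x_m$. Thus $\log_2M\le m+1\le t\delta/2$, which is (1). ∎

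## B Proof of Thm. 2

We first reweight $\mathcal A$ so that the third and fourth cumulants of its linear probes are small. We then show that Boolean labels and small cumulants force the data to cluster.

Fix
$$
R=\gamma k/4,\qquad s=\gamma^3/1000,\qquad\rho=s^{59}.
$$
Take $K$ large enough that $\varepsilon\le s^{120}$. Define
$$
a(y)=\sqrt R\,\big(\sqrt{\beta_i}\langle y,\varphi_i\rangle\big)_i,\qquad
b(x)=R^{-1/2}\big(\sqrt{\beta_i}\,\varphi_i(x)\big)_i .
$$
Then $b$ is linear in $f$, $\langle a(y),b(x)\rangle=By(x)$, and
$$
|a(y)|^2\le R,\qquad\mathbb E[bb^\top]\preceq I/R,\qquad\mathbb E|b|^2\le4/\gamma\le1/s.\tag{2}
$$

### B.1 A regular distribution on labelings

**Lemma 2.** *There is a distribution $\nu$ on $\mathcal A$ with the following properties.*

1. *Every $\mathcal A'\subset\mathcal A$ with $\nu(\mathcal A')\ge\frac12$ has $|\mathcal A'|\ge\frac14e^{-2R}|\mathcal A|$.*
2. *Every polynomial $p$ satisfies $\operatorname{Var}_\nu p(a)\le\sum_{j\ge1}\mathbb E_\nu|\nabla^jp(a)|^2/j!$.*

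*Proof.* Let $\nu_0$ be uniform on $\mathcal A$. For $y\sim\nu$, let $Y=a(y)+G$ with $G$ an independent standard Gaussian vector. Choose $\nu$ to maximize the continuous function
$$
\Phi(\nu)=2\,\mathrm{KL}\big(\operatorname{Law}(Y)\,\|\,\operatorname{Law}(G)\big)-\mathrm{KL}(\nu\,\|\,\nu_0).
$$
By convexity the first term is at most $\max|a|^2\le R$. Since $\Phi(\nu)\ge\Phi(\nu_0)\ge0$, we get $\mathrm{KL}(\nu\|\nu_0)\le R$. Data processing gives
$$
\mathrm{KL}(\nu\|\nu_0)\ge\nu(\mathcal A')\log\frac1{\nu_0(\mathcal A')}-\log2,
$$
and the first property follows.

Let $\mathbb E_\nu\chi=0$. The second derivative of $\Phi((1+t\chi)\nu)$ at $t=0$ is $2\,\mathbb E(\mathbb E[\chi\mid Y])^2-\mathbb E\chi^2$, and it is nonpositive. So conditional expectation given $Y$ has squared norm at most $\frac12$ on mean-zero functions of $y$, and the same holds for its adjoint. By the law of total variance, every polynomial $\tilde p$ satisfies
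$$
\operatorname{Var}\mathbb E[\tilde p(Y)\mid y]\le\mathbb E\operatorname{Var}(\tilde p(Y)\mid y).
$$
Gaussian convolution is invertible on polynomials, so we can choose $\tilde p$ with $\mathbb E\tilde p(\cdot+G)=p$. The Hermite expansion gives $\operatorname{Var}_G\tilde p(a+G)=\sum_{j\ge1}|\nabla^jp(a)|^2/j!$, which proves the second property. ∎

From now on $y\sim\nu$. Let $z=a-\mathbb E_\nu a$ and $A=\mathbb E_\nu[zz^\top]$. Let $\kappa_3$ and $\kappa_4$ be the third and fourth cumulant tensors of $z$.

**Lemma 3.** *We have $A\preceq I$. For symmetric matrices $Q$ and symmetric $3$-tensors $T$,*
$$
\operatorname{Var}(z^\top Qz)\le6|Q|^2,\qquad
\operatorname{Var}\langle T,z^{\otimes3}-3A\otimes z\rangle\le78|T|^2.\tag{3}
$$
*Consequently, for every vector $w$,*
$$
|\kappa_3(w,\cdot,\cdot)|^2+|\kappa_4(w,\cdot,\cdot,\cdot)|^2\le84\,w^\top Aw,
\qquad|\kappa_3|^2+|\kappa_4|^2\le84R.\tag{4}
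$$

*Proof.* Lemma 2 for linear $p$ gives $A\preceq I$. For the quadratic it gives the bound $4\mathbb E|Qz|^2+2|Q|^2\le6|Q|^2$.

The gradient of the cubic has coordinates $3(z^\top T_iz-\mathbb E\,z^\top T_iz)$, where the $T_i$ are the slices of $T$. Its contribution is therefore at most $54|T|^2$. The second and third derivatives contribute at most $18|T|^2$ and $6|T|^2$. This proves (3).

The covariances of $\langle z,w\rangle$ with the two polynomials in (3) are $\langle\kappa_3(w,\cdot,\cdot),Q\rangle$ and $\langle\kappa_4(w,\cdot,\cdot,\cdot),T\rangle$. Cauchy–Schwarz gives the first part of (4). Summing over an orthonormal basis and using $\operatorname{tr}A\le R$ gives the second. ∎

### B.2 Clustering the data

Write $g_x=\langle a,b(x)\rangle$, viewed as a random variable under $\nu$.

**Lemma 4.** *There is a partition $X_0,X_1,\dots,X_N$ of $\mathcal X$, with $P(X_0)\le3s$ and $N\le1+R\exp(s^{-60})$, such that:*

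1. *$\mathbb E_\nu(g_x-y(x))^2\le\rho^2$ for all $x\notin X_0$.*
2. *$\operatorname{Var}_\nu(g_x-g_{x'})\le4s$ whenever $x,x'\in X_i$ and $i\ge1$.*

*Proof.* Let $\Omega$ be the set of $x$ with $|b(x)|\le1/s$ and $\mathbb E_\nu(g_x-y(x))^2\le\rho^2$. By (2), Lemma 1 and Markov's inequality, $P(\Omega^c)\le s+4\varepsilon/\rho^2\le2s$.

**The cumulant identity.** For $x\in\Omega$, put
$$
b=b(x),\qquad m=\mathbb E_\nu g_x,\qquad h=Ab,\qquad q=(b\otimes b,\,2mb).
$$
Then $|m|\le2$, $|h|\le s^{-1}$ and $|q|\le2s^{-2}$. Let $\xi=\langle z,b\rangle$, so that $g_x=m+\xi$. Expanding $g_x^2$ gives
$$
\Gamma_x:=\mathbb E_\nu\big[(g_x^2-\mathbb E_\nu g_x^2)\,zz^\top\big]
=\kappa_4(b,b,\cdot,\cdot)+2m\,\kappa_3(b,\cdot,\cdot)+2hh^\top.\tag{5}
$$

The left side is small because $g_x$ is nearly Boolean. Indeed, (3) and Cauchy–Schwarz give $|\mathbb E\xi^3|\le\sqrt6\,s^{-3}$, and then
$$
\|\xi^3\|_{L^2(\nu)}\le(\sqrt{78}+3+\sqrt6)s^{-3}\le15s^{-3}.
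$$
Hence $\|g_x\pm y(x)\|_{L^6(\nu)}\le6/s$. By Hölder's inequality,
$$
\mathbb E_\nu(g_x^2-1)^2=\mathbb E_\nu\big[(g_x-y(x))^2(g_x+y(x))^2\big]\le\rho\,(6/s)^3 .
$$
Duality with the quadratic bound in (3) now gives
$$
|\Gamma_x|\le\sqrt{6\operatorname{Var}_\nu(g_x^2)}\le36s^{28}\le s^{27}.\tag{6}
$$

**Finding correlated points.** Let $U\subset\Omega$ have $P(U)\ge s$ and $|h|\ge s^2$ on $U$. We claim that some $w$ with $|w|\le1/s$ satisfies
$$
P\big(x\in U:\ |\langle h(x),w\rangle|\ge s^{23}\big)\ge s^{27}/R.\tag{7}
$$
Pair (5) with $hh^\top$. By (6), on $U$ we have
$$
\big\langle(\kappa_4,\kappa_3),\,q\otimes h\otimes h\big\rangle=h^\top\Gamma_xh-2|h|^4\le-s^8 .
$$
Integrate over $U$ and apply Cauchy–Schwarz and (4). With primes denoting an independent copy of $x$,
$$
s^{18}\le84R\ \mathbb E\big[1_U1_U'\,\langle q,q'\rangle\langle h,h'\rangle^2\big].
$$
Since $|\langle q,q'\rangle|\le2s^{-2}|\langle b,b'\rangle|$ and $s\le10^{-3}$, it follows that
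$$
\mathbb E\big[1_U1_U'\,|\langle b,b'\rangle|\,\langle h,h'\rangle^2\big]\ge2s^{21}/R .
$$
By (2) and $A\preceq I$, both $\mathbb E[1_U'\langle b,b'\rangle^2]$ and $\mathbb E[1_U'\langle h,h'\rangle^2]$ are at most $s^{-2}/R$. By Cauchy–Schwarz, the pairs with $|\langle h,h'\rangle|<s^{23}$ therefore contribute at most $s^{21}/R$. The integrand is at most $s^{-6}$, so the other pairs in $U\times U$ have probability at least $s^{27}/R$. Taking $w=h(x')$ for a suitable $x'\in U$ proves (7).

Start with $U=\{x\in\Omega:|h|\ge s^2\}$, and repeatedly remove the set in (7) until the remainder has probability less than $s$. This takes at most $Rs^{-27}$ steps. Let $X_0$ be the remainder together with $\Omega^c$.

**Covering each removed set.** Fix one of the vectors $w$, and consider the linear map
$$
L_w(Q,v)=\kappa_4(Q,w,\cdot)+\kappa_3(v,w,\cdot),
$$
where the matrix $Q$ is contracted with two indices of $\kappa_4$. By (4), $|L_w|^2\le84s^{-2}\le s^{-3}$. Let $H_w$ be spanned by its left singular vectors with singular value greater than $s^{28}$. Then $\dim H_w\le s^{-59}$.

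Applying (5) to $w$ gives
$$
2\langle h,w\rangle\,h=\Gamma_xw-L_wq .
$$
Hence every $x$ removed with $w$ satisfies
$$
\operatorname{dist}(h(x),H_w)\le\frac{s^{26}+2s^{26}}{2s^{23}}\le\frac{s^2}2 .
$$
The ball of radius $1/s$ in $H_w$ has an $s^2/2$-net of size at most $(1+4s^{-3})^{s^{-59}}$. So the removed set splits into at most that many cells, on each of which $h$ has diameter at most $2s^2$.

Add the cell $\{x\in\Omega:|h|<s^2\}$. The total number of cells is at most $1+R\exp(s^{-60})$. Within a cell,
$$
\operatorname{Var}_\nu(g_x-g_{x'})=\langle h-h',b-b'\rangle\le2s^2\cdot\frac2s=4s.\qquad∎
$$

*Proof of Thm. 2.* Split each $X_i$ with $i\ge1$ into at most $5/s$ classes on which $\mathbb E_\nu g_x\in[-2,2]$ varies by at most $s$. Including $X_0$, there are at most $1+5N/s\le k\exp(\gamma^{-K})$ classes for large $K$.

For $x,x'$ in the same class other than $X_0$,
$$
\|y(x)-y(x')\|_{L^2(\nu)}\le2\rho+s+2\sqrt s\le3\sqrt s,
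$$
so $\nu(y(x)\ne y(x'))\le9s/4$. Choose a representative of each class, and let $\hat y$ be constant on that class with the value of $y$ at the representative. Then $\mathbb E_\nu P(y\ne\hat y)\le6s$. By Markov's inequality, $P(y\ne\hat y)\le12s\le\gamma$ with $\nu$-probability at least $\frac12$. Lemma 2 finishes the proof, since $e^{-2R}\ge2^{-\gamma k}$. ∎

## C Proof of Thm. 3

Apply Appendix B to a finite $\gamma$-separated family with $|\mathcal A|\ge2^{\gamma k}$. For large $K$ we have $k\ge8/\gamma$, so $R\ge1$ and $|\mathcal A|>4e^{2R}$.

**The labels remain random.** By Lemma 2, no single labeling has $\nu$-probability $\frac12$ or more. For independent $y,y'\sim\nu$, separation then gives
$$
\mathbb E_x\operatorname{Var}_\nu y(x)=2\,\mathbb E\,P(y\ne y')\ge\gamma .
$$
Hence $Z=\{x\notin X_0:\operatorname{Var}_\nu y(x)\ge\gamma/2\}$ has probability at least $\gamma/2-3s\ge\gamma/3$.

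**Many large clusters.** Let $F(x)=A^{1/2}b(x)$, which is affine in the original $f$. By Lemma 4, $|F|^2=\operatorname{Var}_\nu g_x\ge\gamma/4$ on $Z$, and $F$ has diameter at most $2\sqrt s$ on each $Z_i=Z\cap X_i$.

Discard the sets $Z_i$ of probability less than
$$
p_0=\frac{\gamma\exp(-s^{-60})}{24R}.
$$
This loses mass at most $Np_0\le\gamma/12$. For the remaining $n$ sets put $F_i=\mathbb E[F\mid Z_i]$. Then $|F-F_i|\le2\sqrt s$ on $Z_i$, so $|F_i|\ge\sqrt\gamma/3$. By Jensen's inequality and (2),
$$
\sum_iP(Z_i)F_iF_i^\top\preceq\mathbb E[FF^\top]\preceq I/R.\tag{8}
$$
In particular $P(Z_i)\le9/(\gamma R)$. The total mass is at least $\gamma/4$, so $n\ge\gamma^2R/36$.

**Constructing the head.** We use the Bourgain–Tzafriri restricted invertibility theorem in the form of [21, Thm. 2]. A matrix with $n$ unit columns and squared operator norm at most $\Lambda$ has a submatrix with at least $\lfloor n/(4\Lambda)\rfloor$ linearly independent columns and least singular value at least $\frac12$.

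By (8), this applies to the columns $F_i/|F_i|$ with $\Lambda=9/(\gamma p_0R)$. It selects
$$
C\ge\Big\lfloor\frac{\gamma^3p_0R^2}{36^2}\Big\rfloor
$$
indices. For large $K$, we have $C\ge\lfloor2ck\rfloor\ge ck\ge2$ and $p_0\ge c/k$.

The matrix of the selected $F_i$ has a left inverse $L$ of operator norm at most $6/\sqrt\gamma$. Renumber them so that $LF_i$ is the $i$th standard basis vector $e_i$ of $\mathbb R^C$. For $x\in Z_i$,
$$
|LF(x)-e_i|\le12\sqrt{s/\gamma}\le0.4\gamma .
$$
Finally, compose with $\sqrt{C/(C-1)}\,(I-\mathbf 1\mathbf 1^\top/C)$. This map has norm at most $\sqrt2$ and sends the $e_i$ to a unit simplex ETF. ∎

## D Proof of Thm. 4

In this appendix we write $k=4V+1$. We may assume $\eta\le1/100$, since otherwise the conclusion holds with $r=1$. We start with a rounding lemma.

**Lemma 5.** *Let $u,u'$ be independent unit vectors in $\mathbb R^r$ with law $Q$. Suppose $\mathbb E[uu^\top]=I/r$ and $r\,\mathbb E\langle u,u'\rangle^4\ge1-\zeta$. Then some orthonormal basis $(e_i)$ satisfies $\mathbb E\min_{i,\pm}|u\pm e_i|^2=O(\zeta)$.*

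*Proof.* Use the metric $\vartheta(u,v)=\sqrt{1-\langle u,v\rangle^2}$ on lines, with closed balls. For each unit $u$, define the probability measure $\pi_u(dv)=r\langle u,v\rangle^2Q(dv)$. By assumption, $\mathbb E_{u\sim Q}\int\vartheta^2\,d\pi_u\le\zeta$.

Call $u$ *good* if $\pi_u(\vartheta>0.1)\le0.1$. By Markov's inequality, the other vectors have $Q$-mass at most $1000\zeta$. The ball of radius $0.1$ about a good vector has $Q$-mass at least $0.9/r$. Two good vectors $u,v$ cannot satisfy $0.2<\vartheta(u,v)\le0.6$. Otherwise the ball about $v$ would lie at distances in $(0.1,0.7]$ from $u$ and have $\pi_u$-mass at least $0.51\cdot0.9$.

Take a maximal set of good vectors with pairwise distances greater than $0.2$. The balls $S_1,\dots,S_n$ of radius $0.3$ about them are disjoint. The $0.1$-ball about any good vector lies in one of them. The matrices $H_i=r\,\mathbb E[uu^\top1_{S_i}]$ therefore satisfy
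$$
\sum_iH_i\preceq I,\qquad
\sum_i\operatorname{tr}H_i^2=r\sum_i\mathbb E\big[1_{S_i}(u)\pi_u(S_i)\big]\ge r(1-1100\zeta).
$$
Let $\ell_i$ be the top eigenvalue of $H_i$, let $w_i$ be a corresponding unit eigenvector, and put $o_i=\operatorname{tr}H_i-\ell_i$. Testing $H_i$ on the center of $S_i$ gives $\ell_i\ge0.9$ and $\ell_i\ge0.91\operatorname{tr}H_i$, so $o_i\le0.1$. Hence
$$
0.9\sum_i(1-\ell_i+o_i)\le\sum_i(\operatorname{tr}H_i-\operatorname{tr}H_i^2)=O(\zeta r).
$$
Since $\sum_i\ell_i\le r$, we have $n\le r+O(\zeta r)$. Also $Q(S_i)\le1.1/r$. After discarding mass $O(\zeta)$, we may assume $n\le r$.

The matrix with columns $\sqrt{\ell_i}\,w_i$ has singular values $\lambda_j\le1$. Its polar factor has orthonormal columns $e_i$, and
$$
\sum_i|\sqrt{\ell_i}\,w_i-e_i|^2=\sum_j(1-\lambda_j)^2\le\sum_j(1-\lambda_j^2)=\sum_i(1-\ell_i).
$$
Thus $\sum_i|w_i-e_i|^2=O(\zeta r)$. Moreover, $\mathbb E[1_{S_i}\min_\pm|u\pm w_i|^2]\le2o_i/r$. Sum over $i$, add the mass $O(\zeta)$ outside the retained balls, and complete the $e_i$ to a basis. ∎

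*Proof of Thm. 4.* Let $\mathcal A$ be the given family, which is finite by Thm. 1.

**The spectrum is flat.** By (1), $\sum_i\beta_i^2\ge(1-11\eta)k$, while $\sum_i\tau_i=k$. Let $J=\{i:\tau_i\ge\frac12\}$ and $r=|J|$. Since $|\tau_i-1_J(i)|\le2(\tau_i-\beta_i^2)$,
$$
\sum_i|\tau_i-1_J(i)|\le22\eta k,\qquad|r-k|\le22\eta k .
$$
In the coordinate subspace $\mathbb R^J$, define
$$
b=k^{-1/2}(\varphi_i)_{i\in J},\qquad a=\sqrt k\,(\langle y,\varphi_i\rangle)_{i\in J},\qquad g=\langle a,b\rangle .
$$
Then
$$
\mathbb E[bb^\top]=I/k,\qquad\mathbb E|b-f|^2\le22\eta,\qquad\|y-g\|^2\le16\varepsilon.\tag{9}
$$
The second bound uses $f=k^{-1/2}(\sqrt{\tau_i}\varphi_i)_i$ and $(\sqrt\tau-1)^2\le|\tau-1|$. The third uses Lemma 1 and $1-\beta_i>\frac12$ for $i\notin J$.

**A lower bound on estimation error.** Draw $y$ uniformly from $\mathcal A$. Let $Y_t=\sqrt t\,a+G$ with $G$ standard Gaussian in $\mathbb R^J$, and let $\hat a_t=\mathbb E[a\mid Y_t]$. Expectations below are over independent $x$, $y$ and $G$.

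At time $t_1=16/\delta$, the function $\langle Y_{t_1},b\rangle/\sqrt{t_1}$ is at $L^2(P)$-distance at most $4\sqrt\varepsilon+|G|/\sqrt{kt_1}$ from $y$. This is less than $\sqrt\delta$ when $|G|^2\le4k$, and then it determines $y$. By Chebyshev's inequality, this event fails with probability at most $1/k$. Fano's inequality gives $I(a;Y_{t_1})\ge(1-3\eta)k\log2$.

The I-MMSE formula [17] states that $\frac d{dt}I(a;Y_t)=\frac12\mathbb E|a-\hat a_t|^2$. With (9), it yields
$$
\int_0^{t_1}\mathbb E\big(g-\langle\hat a_t,b\rangle\big)^2dt\ge2\log2-O(\eta).\tag{10}
$$

**A nonlinear estimator is nearly optimal.** Let $\psi_t=\tanh(\sqrt t\,\langle Y_t,b\rangle/|b|^2)$, with $\psi_t=0$ if $b=0$. For a standard normal $N$, put
$$
\varrho_\omega(g)=\big(\mathbb E_N[g-\tanh(\omega g+\sqrt\omega N)]^2\big)^{1/2}.
$$
This is even in $g$, and $\mathbb E_G(g-\psi_t)^2=\varrho_{t/|b|^2}(g)^2$ when $b\neq0$. The I-MMSE formula for a fair bit gives $\int_0^\infty\varrho_\omega(1)^2d\omega=2\log2$.

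Uniformly in $\omega$, we have $\varrho_\omega(g)\le\varrho_\omega(1)+O(|g-1|)$. For $|g-1|\ge\frac12$ this follows from $\varrho_\omega(g)\le|g|+1$. For $g\ge\frac12$, the bound $\operatorname{sech}^4v\le\sqrt2e^{-v/2}$ shows that the $g$-derivative of the hyperbolic tangent has $L^2$-norm at most $2^{1/4}\omega e^{-\omega/16}=O(1)$.

Using $(\alpha+\beta)^2\le(1+\eta)\alpha^2+2\beta^2/\eta$ and (9), we obtain
$$
\int_0^{t_1}\mathbb E(g-\psi_t)^2dt\le(1+\eta)\,2\log2\cdot\mathbb E|b|^2+O(t_1\varepsilon/\eta)=2\log2+O(\eta).
$$
For fixed $x$, $\langle\hat a_t,b\rangle$ is the conditional mean of $g$ given $Y_t$. Subtracting (10) and using Pythagoras gives
$$
\int_0^1\mathbb E\big(\langle\hat a_t,b\rangle-\psi_t\big)^2dt=O(\eta).\tag{11}
$$

**Extracting the cubic term.** Let $u=b/|b|$, with an arbitrary unit value in $\mathbb R^J$ when $b=0$. Put $\psi_t^*=|b|\tanh(ty+\sqrt t\,\langle G,u\rangle)$. For $t\le1$,
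$$
\mathbb E_G(\psi_t-\psi_t^*)^2=O\big((g-y)^2+(|b|-1)^2\big).
$$
This follows from the Lipschitz property of $\tanh$ when $\big||b|-1\big|\le\frac12$, and from its boundedness otherwise. Since $|f|=1$, (9) shows that (11) also holds for $\psi_t^*$.

For fixed $t$, $y$ and $x$, project onto the Hermite polynomials of degree three in $G$. Identify this space isometrically with the symmetric $3$-tensors. The projection of $\langle\hat a_t,b\rangle$ is linear in $b$. The projection of $\psi_t^*$ is $\theta(t)|b|u^{\otimes3}$, where
$$
\theta(t)=\frac{t^{3/2}}{\sqrt6}\,\mathbb E\tanh'''(t+\sqrt tN).
$$
This coefficient does not depend on $y(x)$, because $\tanh'''$ is even. It is nonzero for small $t>0$, because $\tanh'''(0)=-2$.

Consequently $|b|u^{\otimes3}$ is within squared $L^2(P)$-distance $O(\eta)$ of the linear functions of $b$. The coordinates of $\sqrt k\,b$ are orthonormal, so this squared distance equals
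$$
\mathbb E|b|^2-k\,\mathbb E\big[|b|^2|b'|^2\langle u,u'\rangle^4\big]
=\frac rk\Big(1-r\,\mathbb E_{Q\otimes Q}\langle u,u'\rangle^4\Big),
$$
where $dQ=(k/r)|b|^2dP$. Also $\mathbb E_Q[uu^\top]=I/r$. Lemma 5 gives an orthonormal basis of $\mathbb R^J$ with $\mathbb E_Q\min_{i,\pm}|u\pm e_i|^2=O(\eta)$.

It remains to return to $P$ and $f$. On $\{|b|\ge\frac12\}$ we have $dP\le O(1)\,dQ$, and the complement has probability $O(\eta)$ by (9). Finally $|f-u|\le2|f-b|$, so (9) gives $\mathbb E_P\min_{i,\pm}|f\pm e_i|^2=O(\eta)$. ∎
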